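\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\dom}{\mathbb{D}}
\newcommand{\lems}{\mathcal{L}}
\newcommand{\spaces}{\mathcal{W}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{Refuting Linear Arithmetic in Fixed Dimension:\\ The Worst Case Is $\Theta(m^n)$ Linear Lemmas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many \emph{theory lemmas} are needed to refute a quantifier-free linear arithmetic formula with $m$ inequalities in a fixed number $n$ of variables.
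The lemmas may contain arbitrary new linear inequalities over these variables, and propositional reasoning is free.
The worst-case number is $\Theta(m^n)$, both over the reals and over the integers, with constants depending on $n$.
The lower bound holds for explicit formulas with $O(m)$-bit coefficients; a variant of total bit length $N$ needs $N^{n-o(1)}$ lemmas.
Our proof uses a uniform bound for equations in multiplicative groups to glue $n+1$ near-solutions into one truth assignment that satisfies a given small set of lemmas.
Linearity is essential: the formulas that need $\Omega(m^n)$ linear lemmas can be refuted by $O(m^2)$ polynomial lemmas of bounded length and degree.
\end{abstract}

\section{Introduction}

\emph{Satisfiability modulo theories (SMT) solvers} refute formulas of \emph{linear real} or \emph{integer arithmetic} by collecting valid clauses, called \emph{theory lemmas}, until a propositional contradiction arises.
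For a formula with $m$ inequalities in a fixed number $n$ of real variables, Helly's theorem shows that $O(m^{n+1})$ lemmas over the input inequalities are enough.
However, staying with the input inequalities can be very wasteful \cite{HHK15}.
Several calculi therefore introduce new ones, by splitting on demand \cite{BNOT06} or by \emph{Fourier-Motzkin} combinations of lower and upper bounds \cite{Str04,MKS09,Cot10,dMJ13}.

The \emph{FMplex} method of Promies, Nalbach, \'Abrah\'am and Kobialka \cite{PNAK25} shows how much depends on the choice of the new inequalities.
It also compares two lower bounds, or two upper bounds, with each other.
Splitting on these comparisons replaces the doubly exponential cost of Fourier-Motzkin elimination by $O(n\cdot m^{n+1})$ constructed constraints.
This suggests asking how far a still better choice of case splits and derived constraints could take an SMT solver.
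Could it bring the exponent down to $n/2$, for instance by meeting in the middle?

We show that the best exponent is exactly $n$.
In our model, a solver may use every valid clause of linear inequalities over the input variables, with coefficients of any size, and it is charged only for the number of these clauses.
For every fixed $n$, our contributions are:
\begin{itemize}
\item A lower bound of $\Omega(m^n)$ lemmas for explicit formulas with $O(m)$-bit coefficients. The formulas have no real solution, and the bound holds even if the lemmas only need to be valid over the integers (Theorem~\ref{thm:lower}). This is our main result.
\item A matching upper bound of $O(m^n)$ lemmas for all unsatisfiable formulas, over the reals and over the integers (Theorem~\ref{thm:upper}).
\item A variant with coefficients of polylogarithmic length, which needs $N^{n-o(1)}$ lemmas for input length $N$ (Corollary~\ref{cor:main}).
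\item A refutation of the first family by $O(m^2)$ non-linear lemmas of bounded length and degree (Proposition~\ref{prop:nonlinear}).
\end{itemize}
The earlier lower bounds of \cite{HHK15} forbid new inequalities, and those of \cite{GP23,Res26} concern the size of particular proofs in a growing number of variables.
We are not aware of earlier work that determines the exponent when new inequalities are unrestricted.

Section~\ref{sec:prelim} fixes the model.
We prove the upper bound in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:related} relates the result to existing methods and lower bounds, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\ldots,k\}$.
We fix $n\geq 1$ and variables $\vect{x}=(x_1,\ldots,x_n)$, and put $d:=n+1$.
The constants $C,C_0,C_1,C_2\geq 1$ and those hidden in asymptotic notation depend only on $n$.

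\paragraph{Formulas}
An \emph{atom} is an inequality $g\leq 0$, where $g$ is an affine function of $\vect{x}$ with rational coefficients.
A \emph{constraint} is an atom or a negated atom, so strict inequalities are constraints.
An equation abbreviates the conjunction of two atoms.
A \emph{formula} is a Boolean combination of atoms and propositional variables.
A \emph{truth assignment} gives truth values to the atoms and the propositional variables, without regard to the meaning of the atoms.

\paragraph{Theory Lemmas}
Let $\dom\in\{\reals,\ints\}$.
A \emph{$\dom$-lemma} is a finite disjunction of constraints that holds at every point of $\dom^n$.
Every $\reals$-lemma is a $\ints$-lemma.

\begin{defi}[Lemma Complexity]\label{def:complexity}
A set $\lems$ of $\dom$-lemmas \emph{refutes} a formula $\varphi$ if no truth assignment satisfies $\varphi$ and all members of $\lems$.
For $\varphi$ unsatisfiable over $\dom$, let $L_\dom(\varphi)$ be the least size of such a set.
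Let $L_\dom(m,n)$ be the maximum of $L_\dom(\varphi)$ over all these formulas with at most $m$ atoms.
\end{defi}

The atoms of $\lems$ need not occur in $\varphi$.
Naming subformulas by fresh propositional variables does not change $L_\dom(\varphi)$, so all our results also apply to inputs in conjunctive normal form.

\medskip\noindent
We rely on the following two theorems.

\begin{thm}[Helly \cite{Hel23}, Doignon \cite{Doi73}]\label{thm:helly}
If finitely many convex subsets of $\reals^r$ have no common point, then some at most $r+1$ of them have none.
If they have no common point in $\ints^r$, then some at most $2^r$ of them have none.
\end{thm}

\begin{thm}[Evertse, Schlickewei and Schmidt \cite{ESS02}]\label{thm:ess}
Let $G$ be a subgroup of $(\mathbb{C}\setminus\{0\})^r$ of finite rank $\rho$, and let $\gamma_1,\ldots,\gamma_r$ be non-zero complex numbers.
The equation $\gamma_1y_1+\ldots+\gamma_ry_r=1$ has at most $\exp\big((6r)^{3r}(\rho+1)\big)$ solutions $\vect{y}\in G$ for which no non-empty subsum of the left-hand side vanishes.
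\end{thm}

\noindent It will be crucial that this bound does not depend on the coefficients $\gamma_i$.

\section{Refutation by Variable Elimination}\label{sec:upper}

To save a factor of $m$ over listing all minimal conflicts, we eliminate all variables except $x_1$ from small subsystems.
The remaining bounds on $x_1$ are constants.
Instead of combining all lower with all upper bounds, we sort them and compare neighbours.

\begin{thm}\label{thm:upper}
$L_\reals(m,n)=O(m^n)$ and $L_\ints(m,n)=O(m^n)$.
\end{thm}
\begin{proof}
Let $\varphi$ have $m$ atoms, and consider all sets $\Gamma$ of at most $n$ constraints among these atoms and their negations.
If $\Gamma$ has no real solution, we take the lemma $\neg\bigwedge\Gamma$.
Otherwise, the projection of its solution set onto $x_1$ is a non-empty interval.
For each of the at most two weak or strict bounds $\beta$ defining this interval, we take the lemma $\bigwedge\Gamma\to\beta$.
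For each such $\beta$, either $\beta$ or $\neg\beta$ has the form $x_1<c$ or $x_1\leq c$.
These upper bounds are totally ordered by implication, and we add the implications between consecutive ones.
This gives $O(m^n)$ lemmas.

Consider a truth assignment satisfying them.
We claim that its values on the atoms of $\varphi$ are attained at some real point.
Otherwise, by Theorem~\ref{thm:helly} and the first kind of lemmas, it makes $n+1$ constraints true which have no common solution, although any $n$ of them have one.
The $n$-element subsets define $n+1$ non-empty intervals.
If these intervals intersect pairwise, they share a point $c$.
Then any $n$ of the constraints have a solution in the $(n-1)$-dimensional space $x_1=c$, and by Theorem~\ref{thm:helly} all of them do, which is false.
Hence two of the intervals are disjoint.
The assignment thus makes an upper bound $\beta$ and a lower bound $\beta'$ true such that $\beta$ implies $\neg\beta'$, contradicting the chain of implications.

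The claim settles the real case.
For the integers, we add one $\ints$-lemma excluding each assignment to the $m$ atoms that is attained at a real point but at no integer point.
There are $O(m^n)$ of these, since an arrangement of $m$ hyperplanes in $\reals^n$ has $O(m^n)$ faces \cite{EOS86}.
\end{proof}

On individual formulas, new atoms can save much more.

\begin{exa}\label{exa:sum}
The formula
\[
\bigwedge_{i\in[n]}\ \bigvee_{j\in[k]} (x_i=j)\quad\land\quad\bigvee_{j\in[nk]}\big(j+\tfrac13\leq x_1+\ldots+x_n\leq j+\tfrac23\big)
\]
has $O(k)$ atoms and is nearly satisfied at $k^n$ different points.
Still, $O(k^2)$ lemmas refute it.
It suffices to derive $x_1+\ldots+x_i=s+j$ from $x_1+\ldots+x_{i-1}=s$ and $x_i=j$, and to compare each possible total with each interval.
\end{exa}

\section{A Matching Lower Bound}\label{sec:lower}

By Example~\ref{exa:sum}, having many near-solutions does not make a formula hard.
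We also have to prevent linear atoms from recording a partial result of the computation.
For this purpose, we let the variables be the \emph{coefficients} of a polynomial, while the disjunctions choose its \emph{roots}.

\begin{thm}\label{thm:lower}
There is a constant $C$, depending only on $n$, with the following property.
Let $B\geq2$ and $R\geq1$ be integers and $k:=B^R$.
The formula $\varphi_{B,R}$ of Definition~\ref{def:formula} has $2(n+1)k$ atoms with integer coefficients of bit length $O(BR\log(R+1))$, it has no real solution, and
\[
L_\reals(\varphi_{B,R})\ \geq\ L_\ints(\varphi_{B,R})\ \geq\ k^n/C^R .
\]
\end{thm}

\begin{cor}\label{cor:main}
Let $n\geq 1$ be fixed and $\dom\in\{\reals,\ints\}$.
Then $L_\dom(m,n)=\Theta(m^n)$.
Moreover, for infinitely many $N$ there is an unsatisfiable formula of bit length $N$ in $n$ variables whose refutation needs $N^{n-o(1)}$ $\dom$-lemmas.
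\end{cor}
\begin{proof}
For the first part, take $R=1$ and $B=\lfloor m/(2d)\rfloor$, and use Theorem~\ref{thm:upper}.
For the second, let $B=R$ tend to infinity.
Then $C^R=k^{o(1)}$ and the coefficients have $O(\log^2k)$ bits, so $N=k^{1+o(1)}$.
\end{proof}

The rest of this section proves Theorem~\ref{thm:lower}.
We construct many groups of $d$ integer points, each of which satisfies all conjuncts of the formula but one.
Given few lemmas, we find a group in which one point can be assigned to each lemma, in such a way that lemmas sharing an atom agree on its truth value.
The resulting truth assignment satisfies all lemmas, and it will satisfy the formula as well.

\subsection{The Formulas and Their Near-Solutions}

Let $Q$ be the product of the first $R$ primes and $P:=Q^B$.
Let $S$ be the set of the $k=B^R$ positive divisors of $Q^{B-1}$.
We put
\[
A_i:=\{P^{i-1}s\mid s\in S\}\ \text{ for } i\in[d],\qquad D:=P^{n(n+1)/2}\,Q^{B-1}.
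\]
The elements of $A_i$ divide $P^i$ and lie in $[P^{i-1},P^i-1]$, so the sets $A_i$ are disjoint.
We also need the parameters
\[
K:=P^{d^2},\qquad H:=d\cdot d!\cdot K^d,\qquad T:=(2k)^n+1,\qquad M:=3HT^2 .
\]

\begin{defi}[Root Formula]\label{def:formula}
With $f_{\vect{x}}(z):=M\big(z^d+(-1)^dD\big)+x_1z+\ldots+x_nz^n$, let
\[
\varphi_{B,R}\ :=\ \bigwedge_{i\in[n]}\ \bigvee_{a\in A_i}\big(f_{\vect{x}}(a)=0\big)\quad\land\quad\bigvee_{a\in A_d}\big(1\leq f_{\vect{x}}(a)\leq M-1\big).
\]
The two atoms in the disjunct for $a$ are the \emph{atoms of $a$}.
\end{defi}

Different numbers $a$ have different atoms, as the coefficient of $x_1$ is $\pm a$.
Since $k\leq P$, all coefficients have absolute value $P^{O(1)}$, and $\log P=O(BR\log(R+1))$.

\begin{lem}\label{lem:unsat}
The formula $\varphi_{B,R}$ has no real solution.
\end{lem}
\begin{proof}
Suppose that $f_{\vect{x}}$ has a root $a_i\in A_i$ for each $i\in[n]$.
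These roots are distinct, so the constant term shows that $f_{\vect{x}}=M(z-a_1)\cdots(z-a_n)(z-b)$ with $b=D/(a_1\cdots a_n)$.
As $a_i$ divides $P^i$, the number $b$ is an integer.
Thus $f_{\vect{x}}(a)$ is a multiple of $M$ for every $a\in A_d$.
\end{proof}

The formula is close to being satisfiable when the last root lies in $A_d$.
We therefore consider
\[
U:=\{\vect{a}\in A_1\times\ldots\times A_d\mid a_1\cdots a_d=D\}.
\]
A tuple in $U$ is obtained by distributing, for each of the $R$ primes, the exponent $B-1$ over $d$ elements of $S$.
Hence
\begin{equation}\label{eq:count}
|U|=\binom{B-1+n}{n}^{R}\ \geq\ \frac{k^n}{(n!)^R}.
\end{equation}
We say that $\vect{a}\in U$ \emph{selects} the atoms of $a_1,\ldots,a_d$.
A truth assignment that makes these atoms true satisfies $\varphi_{B,R}$.

Let $E$ be the $d$-dimensional real vector space of the polynomials
\[
c_0\big(z^d+(-1)^dD\big)+c_1z+\ldots+c_nz^n,
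\]
with \emph{coordinates} $(c_0,\ldots,c_n)$.
Every affine function $g$ of $\vect{x}$ corresponds to a unique linear form on $E$, also written $g$, such that $g(\vect{x})=g(f_{\vect{x}})$.
For any $\vect{a}\in\reals_{>0}^d$ with product $D$ and distinct $i,j\in[d]$, the space $E$ contains
\[
v_{\vect{a}}:=\prod_{l\in[d]}(z-a_l)\qquad\text{and}\qquad u_{i,j}:=z\prod_{l\in[d]\setminus\{i,j\}}(z-a_l).
\]
For $i\in[d]$, we further define the polynomial
\[
q_i:=\frac{z\,v_{\vect{a}}}{z-a_d}-\frac{z\,v_{\vect{a}}}{z-a_i}.
\]
The tuple $\vect{a}$ underlying $u_{i,j}$ and $q_i$ will be clear from the context.

\begin{lem}[Near-Solutions]\label{lem:near}
Let $\vect{a}\in U$.
\begin{enumerate}
\item For $i\neq j$ we have $q_i-q_j=(a_j-a_i)\,u_{i,j}$.
The coordinates of $v_{\vect{a}}$ and of $q_i-q_j$ are integers of absolute value at most $K$.
\item For $i\in[d]$ and $t\in[T]$, there is a point $\vect{y}_i(t)\in\ints^n$ with $f_{\vect{y}_i(t)}=Mv_{\vect{a}}+tq_i$.
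It satisfies the atoms of $a_l$ for all $l\in[d]\setminus\{i\}$.
\end{enumerate}
\end{lem}
\begin{proof}
The identity follows by subtracting the fractions.
The coefficients of both polynomials are bounded in absolute value by $\prod_l(1+a_l)\leq K$.

We have $q_d=0$ and $q_i=(a_d-a_i)u_{i,d}$ for $i\leq n$.
So $q_i\in E$ has integer coordinates with $c_0=0$, which gives the point $\vect{y}_i(t)$.
For $l\in[n]\setminus\{i\}$, both $v_{\vect{a}}$ and $q_i$ vanish at $a_l$.
For $i\neq d$, the value of $Mv_{\vect{a}}+tq_i$ at $a_d$ is $t\,a_d\prod_{l\in[n]}(a_d-a_l)$, which lies between $1$ and $TK\leq M-1$.
\end{proof}

\begin{exa}
For $n=2$, $B=2$ and $R=1$, we get $A_1=\{1,2\}$, $A_2=\{4,8\}$, $A_3=\{16,32\}$ and $D=128$.
The tuple $(2,4,16)\in U$ has $q_1=14z(z-4)$, $q_2=12z(z-2)$ and $q_3=0$.
Both $q_1$ and $q_2$ take the value $2688$ at $16$.
Its three near-solutions are the corners of the triangle bounded by the lines $f_{\vect{x}}(2)=0$, $f_{\vect{x}}(4)=0$ and $f_{\vect{x}}(16)=2688\,t$.
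\end{exa}

\subsection{Moving the Roots}

We next show that a hyperplane can contain many of the $v_{\vect{a}}$ only if it contains continuous families of such polynomials.
For $I\subseteq[d]$ and $\vect{\tau}\in\reals^d$, we write $\vect{a}^I:=\prod_{i\in I}a_i$, $\vect{\tau}(I):=\sum_{i\in I}\tau_i$ and $\vect{a}e^{\vect{\tau}}:=(a_1e^{\tau_1},\ldots,a_de^{\tau_d})$.
Likewise, $\log(\vect{b}/\vect{a})$ is taken component-wise.

Let $\spaces$ be the family of those subspaces of $\reals^d$ that are defined by $\vect{\tau}([d])=0$ and any number of equations $\vect{\tau}(I)=\vect{\tau}(I')$.
It is finite, depends only on $n$, and is closed under intersection.
For $\vect{a}\in U$ and $\vect{\tau}\in W\in\spaces$, the tuple $\vect{a}e^{\vect{\tau}}$ has product $D$, so $v_{\vect{a}e^{\vect{\tau}}}\in E$.

\begin{lem}[Few Classes]\label{lem:classes}
For every linear form $h$ on $E$, there is a partition of $U$ into at most $C_1^R$ sets, called \emph{$h$-classes}, with the following property.
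For each $\vect{a}\in U$ with $h(v_{\vect{a}})=0$, there is a space $W(h,\vect{a})\in\spaces$ such that
\begin{enumerate}
\item $h(v_{\vect{a}e^{\vect{\tau}}})=0$ for all $\vect{\tau}\in W(h,\vect{a})$, and
\item $\log(\vect{b}/\vect{a})\in W(h,\vect{a})$ for all $\vect{b}$ in the $h$-class of $\vect{a}$.
\end{enumerate}
\end{lem}
\begin{proof}
Up to sign, the coordinates of $v_{\vect{a}}$ are elementary symmetric polynomials in $\vect{a}$.
Hence there are a family $\mathcal{I}$ of subsets of $[d]$ and non-zero numbers $\gamma_I$, depending only on $h$, such that $h(v_{\vect{a}})=\sum_{I\in\mathcal{I}}\gamma_I\vect{a}^I$ for all positive tuples with product $D$.

The tuples in $U$ with $h(v_{\vect{a}})\neq0$ form one class.
For each other $\vect{a}\in U$, fix a partition of $\mathcal{I}$ into \emph{blocks} which are minimal non-empty sets with vanishing subsum.
Two such tuples are put into the same class if they have the same blocks and the same ratios $\vect{a}^I/\vect{a}^{I'}$ for all $I,I'$ in a common block.

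A block $\{I_0,\ldots,I_r\}$ has $1\leq r<2^d$ and gives the equation
\[
\sum_{j\in[r]}\frac{-\gamma_{I_j}}{\gamma_{I_0}}\cdot\frac{\vect{a}^{I_j}}{\vect{a}^{I_0}}=1 .
\]
By minimality, no non-empty subsum vanishes.
Each ratio lies in the group generated by the first $R$ primes.
Theorem~\ref{thm:ess}, with $\rho=rR$, leaves $2^{O(R)}$ possibilities for the ratios in this block.
There are $O(1)$ partitions of $\mathcal{I}$, each with $O(1)$ blocks, so the number of classes is $2^{O(R)}$.

Define $W(h,\vect{a})$ by $\vect{\tau}([d])=0$ and by $\vect{\tau}(I)=\vect{\tau}(I')$ for all $I,I'$ in a common block.
Passing from $\vect{a}$ to $\vect{a}e^{\vect{\tau}}$ multiplies all terms of a block by the same factor, which proves (1).
Taking logarithms of the equal ratios proves (2).
\end{proof}

Let $\supp W$ be the set of those $i\in[d]$ for which some $\vect{\tau}\in W$ has $\tau_i\neq0$.
The next lemma states that a family with two degrees of freedom usually spans the directions $u_{i,j}$ for \emph{all} pairs of moving roots.
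Here our formula differs from Example~\ref{exa:sum}, where one can move values within two groups of variables and keep the sum of each group fixed.

\begin{lem}[Spanning]\label{lem:span}
All but at most $C_0k^{n-1}$ tuples $\vect{a}\in U$ have the following property.
For all $W\in\spaces$ with $\dim W\geq2$ and all distinct $i,j\in\supp W$,
\[
u_{i,j}\in\spn\{v_{\vect{a}e^{\vect{\tau}}}\mid\vect{\tau}\in W\}.
\]
\end{lem}
\begin{proof}
As $|\spaces|=O(1)$, it suffices to treat a single $W$.
Let $J:=\supp W$ and $s:=|J|$.

We first order $J$.
Choose $\vect{\xi}\in W$ with $\xi_l\neq0$ for all $l\in J$, and $\vect{\eta}\in W$ linearly independent of $\vect{\xi}$.
The plane vectors $(\xi_l,\eta_l)$, $l\in J$, are non-zero, sum to zero, and span the plane.
Sorted by angle, they are the consecutive edges of a convex polygon with non-empty interior, whose sides may be subdivided.
Their partial sums of lengths $0,\ldots,s-1$ are therefore distinct.
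If $j_1,\ldots,j_s$ is this order, then the linear forms
\[
\chi_r(\vect{\tau}):=\tau_{j_1}+\ldots+\tau_{j_r},\qquad r=0,\ldots,s-1,
\]
are pairwise distinct on $W$.

Let $\sigma_r(\vect{\tau})$ be the $r$-th elementary symmetric polynomial of the numbers $a_le^{\tau_l}$, $l\in J$.
On $W$ we have
\[
\sigma_r(\vect{\tau})=\sum_{\chi}\mu_{r,\chi}(\vect{a})\,e^{\chi(\vect{\tau})},
\]
where $\chi$ ranges over distinct linear forms on $W$, and $\mu_{r,\chi}(\vect{a})$ is the sum of all $\vect{a}^I$ such that $I\subseteq J$, $|I|=r$ and $\vect{\tau}(I)=\chi(\vect{\tau})$ on $W$.
Consider
\[
\delta(\vect{a}):=\det\big(\mu_{r,\chi_{r'}}(\vect{a})\big)_{0\leq r,r'<s}
\]
as a polynomial in $\vect{a}$, and order the monomials lexicographically with $a_{j_1}\succ\ldots\succ a_{j_s}$.
The largest monomial in row $r$ is $a_{j_1}\cdots a_{j_r}$.
Since the $\chi_{r'}$ are distinct, it occurs in the diagonal entry and in no other entry of that row.
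The product of these monomials thus has coefficient $1$ in $\delta$, so $\delta\neq0$.

As $\delta$ is homogeneous, it cannot vanish on all positive tuples with product $D$.
Substituting $a_d=D/(a_1\cdots a_n)$ and clearing denominators therefore gives a non-zero polynomial of degree $O(1)$ in $a_1,\ldots,a_n$.
By the Schwartz-Zippel lemma \cite{Sch80}, it has $O(k^{n-1})$ zeros in $A_1\times\ldots\times A_n$.
So $\delta(\vect{a})\neq0$ for all but $O(k^{n-1})$ tuples in $U$.

Fix such a tuple.
The functions $e^{\chi}$ for distinct $\chi$ are linearly independent on $W$, hence so are $\sigma_0,\ldots,\sigma_{s-1}$.
Because $\vect{\tau}(J)=0$ on $W$, the polynomials $\prod_{l\in J}(z-a_le^{\tau_l})$ with $\vect{\tau}\in W$ lie in the space with basis
\[
z^s+(-1)^s\vect{a}^J,\quad z^{s-1},\quad\ldots,\quad z .
\]
Their coordinates in this basis are $(-1)^r\sigma_r(\vect{\tau})$ for $0\leq r<s$, so they span the whole space.
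In particular, their span contains $z\prod_{l\in J\setminus\{i,j\}}(z-a_l)$.
Multiplying by $\prod_{l\in[d]\setminus J}(z-a_l)$ gives the claim.
\end{proof}

We call $\vect{a}\in U$ \emph{generic} if it has the property in Lemma~\ref{lem:span}.

\subsection{Handling Arbitrary Coefficients}

The hyperplane of a new atom may pass very close to many near-solutions without containing them.
To reduce this to exact containment, we define for a linear form $g$ on $E$ and $\vect{a}\in U$
\[
V(g,\vect{a}):=\spn\{v_{\vect{b}}\mid\vect{b}\in U,\ |g(v_{\vect{b}})|\leq|g(v_{\vect{a}})|\}.
\]
This space contains $v_{\vect{a}}$.
For fixed $g$, these spaces form a chain of non-zero subspaces of $E$, so there are at most $d$ of them.
For each one, we fix a basis of the linear forms vanishing on it.
This gives at most $d^2$ forms, which we call the forms \emph{attached} to $g$.

\begin{lem}\label{lem:cramer}
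If $\vect{a}\in U$ and $q_i-q_j\in V(g,\vect{a})$, then $|g(q_i)-g(q_j)|\leq H\,|g(v_{\vect{a}})|$.
\end{lem}
\begin{proof}
Write $q_i-q_j$ as a linear combination of at most $d$ linearly independent $v_{\vect{b}}$ with $|g(v_{\vect{b}})|\leq|g(v_{\vect{a}})|$.
By Lemma~\ref{lem:near}(1) and Cramer's rule, each coefficient is a quotient of integer determinants and has absolute value at most $d!\,K^d$.
Now apply $g$.
\end{proof}

\subsection{Gluing the Near-Solutions}

Let $\lambda$ be a $\ints$-lemma with at most $2^n$ constraints.
Two tuples in $U$ are \emph{$\lambda$-equivalent} if they select the same atoms of $\lambda$, and lie in the same $h$-class for every form $h$ attached to an atom of $\lambda$.
The number of equivalence classes is at most
\begin{equation}\label{eq:classes}
2^{2^n}\cdot\big(C_1^R\big)^{2^nd^2}\ \leq\ C_2^R .
\end{equation}
We say that $\lambda$ \emph{isolates} $\vect{a}$ if no other tuple is $\lambda$-equivalent to $\vect{a}$.

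\begin{lem}[Gluing]\label{lem:glue}
Let $\lems$ be a set of at most $k^n$ $\ints$-lemmas with at most $2^n$ constraints each.
If some generic $\vect{a}\in U$ is isolated by no member of $\lems$, then $\lems$ does not refute $\varphi_{B,R}$.
\end{lem}
\begin{proof}
For each $\lambda\in\lems$, choose a tuple $\vect{b}^\lambda\neq\vect{a}$ that is $\lambda$-equivalent to $\vect{a}$.
Let $i(\lambda)$ be the \emph{first} position in which the two tuples differ.
We will evaluate $\lambda$ at the near-solution $\vect{y}_{i(\lambda)}(t)$ of $\vect{a}$, for a suitable $t$ common to all lemmas.

\smallskip\noindent\emph{Step 1: If the atom $g\leq0$ occurs in $\lambda,\lambda'\in\lems$, with either sign, then}
\begin{equation}\label{eq:close}
|g(q_{i(\lambda)})-g(q_{i(\lambda')})|\ \leq\ H\,|g(v_{\vect{a}})| .
\end{equation}
We may assume that $i:=i(\lambda)$ and $j:=i(\lambda')$ differ.
By Lemmas~\ref{lem:near}(1) and~\ref{lem:cramer}, it suffices to show $u_{i,j}\in V(g,\vect{a})$.
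This is clear if $V(g,\vect{a})=E$.
Otherwise, let $W\in\spaces$ be the intersection of the spaces $W(h,\vect{a})$, where $h$ ranges over the fixed basis of the forms vanishing on $V(g,\vect{a})$.
These spaces are defined because $v_{\vect{a}}\in V(g,\vect{a})$.

By Lemma~\ref{lem:classes}(2), $W$ contains both $\log(\vect{b}^\lambda/\vect{a})$ and $\log(\vect{b}^{\lambda'}/\vect{a})$.
Their first non-zero entries are in the different positions $i$ and $j$.
Hence $\dim W\geq2$ and $i,j\in\supp W$.
By Lemma~\ref{lem:classes}(1), all $v_{\vect{a}e^{\vect{\tau}}}$ with $\vect{\tau}\in W$ lie in $V(g,\vect{a})$.
Since $\vect{a}$ is generic, so does $u_{i,j}$.

\smallskip\noindent\emph{Step 2: Choosing $t$.}
For each atom $g\leq0$ of $\lems$, fix one lemma $\lambda$ containing it and put $i_g:=i(\lambda)$.
Call $t\in[T]$ \emph{bad} for this atom if
\[
g(v_{\vect{a}})\neq0\qquad\text{and}\qquad\Big|\frac{M}{t}+\frac{g(q_{i_g})}{g(v_{\vect{a}})}\Big|\leq H .
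\]
For distinct $t,t'\in[T]$ we have $|M/t-M/t'|\geq M/T^2=3H$, so each atom has at most one bad value.
As $\lems$ contains at most $2^nk^n<T$ atoms, we can fix a $t\in[T]$ that is bad for none.

Let $\lambda\in\lems$ contain the atom $g\leq0$, and recall that $g(\vect{y}_i(t))=Mg(v_{\vect{a}})+tg(q_i)$.
By \eqref{eq:close}, the values of $g$ at $\vect{y}_{i(\lambda)}(t)$ and $\vect{y}_{i_g}(t)$ differ by at most $tH|g(v_{\vect{a}})|$.
If $g(v_{\vect{a}})=0$, they are equal.
Otherwise, $|g(\vect{y}_{i_g}(t))|>tH|g(v_{\vect{a}})|$ because $t$ is not bad, so they have the same sign.
In both cases, the atom has the same truth value at the two points.

\smallskip\noindent\emph{Step 3: The truth assignment.}
Give each atom $g\leq0$ of $\lems$ its truth value at $\vect{y}_{i_g}(t)$, and make all other atoms true.
By Step~2, all atoms of a lemma $\lambda\in\lems$ receive their values at the single integer point $\vect{y}_{i(\lambda)}(t)$.
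Since $\lambda$ is a $\ints$-lemma, it is satisfied.

It remains to check that the atoms selected by $\vect{a}$ are true.
Suppose that an atom of $a_l$ occurs in some $\lambda\in\lems$.
Then $\vect{b}^\lambda$ selects it too, so $b^\lambda_l=a_l$ and thus $i(\lambda)\neq l$.
By Lemma~\ref{lem:near}(2), the atom holds at $\vect{y}_{i(\lambda)}(t)$.
Selected atoms outside $\lems$ are true by definition.
The assignment therefore satisfies $\varphi_{B,R}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have already bounded the size of $\varphi_{B,R}$, and Lemma~\ref{lem:unsat} shows that it is unsatisfiable.
The first inequality holds because $\reals$-lemmas are $\ints$-lemmas.

Let $\lems$ be a set of $\ints$-lemmas refuting $\varphi_{B,R}$; we may assume $|\lems|\leq k^n$.
The negations of the constraints in a lemma define convex sets without a common integer point.
By Theorem~\ref{thm:helly}, we can replace each lemma by a valid subclause with at most $2^n$ constraints, and the resulting set still refutes the formula.
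By Lemma~\ref{lem:glue}, every generic tuple is isolated by some member of $\lems$.
By \eqref{eq:classes}, each member isolates at most $C_2^R$ tuples.
With \eqref{eq:count} and Lemma~\ref{lem:span}, we obtain
\[
|\lems|\cdot C_2^R\ \geq\ \frac{k^n}{(n!)^R}-C_0k^{n-1}.
\]
If $k\geq2C_0(n!)^R$, this gives $|\lems|\geq k^n/(2\,n!\,C_2)^R$.
Otherwise $k^n\leq(2C_0\,n!)^{nR}$, and we use $|\lems|\geq1$, which holds because making all atoms true satisfies $\varphi_{B,R}$.
So $C:=\max\{2\,n!\,C_2,\ (2C_0\,n!)^n\}$ works in both cases.
\end{proof}

\section{Relation to Other Methods}\label{sec:related}

\subsection{Solvers with Linear Lemmas}

Robere, Kolokolova and Ganesh \cite{RKG18} model SMT solvers that introduce new literals by the proof system $\mathrm{Res}^*(T)$, which combines resolution with theory lemmas.
Definition~\ref{def:complexity} counts only the lemmas.
Theorem~\ref{thm:lower} thus applies to every procedure whose answer follows propositionally from the input and from valid linear clauses over the input variables.
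This includes DPLL(T) with simplex or FMplex as its theory solver, splitting on linear inequalities \cite{BNOT06}, and model-constructing search with any linear explanation function \cite{dMJ13}.
Slack variables that abbreviate linear terms can be substituted away.
The theorem concerns the number of lemmas for a formula with disjunctions, and says nothing about the cost of checking a single conjunction.

Over the reals, treating equations as atoms of their own saves at most a factor of two.
Indeed, a non-empty convex set covered by finitely many hyperplanes lies in one of them.
So all but one of the positively occurring equations can be dropped from a lemma, and the remaining one splits it into two clauses of inequalities.
Over the integers, we make no claim about lemmas with an unbounded number of such equations.

Eager methods add all lemmas before the propositional search starts.
Bryant and Velev \cite{BV02} reduce their number by new atoms in equality logic, and Strichman \cite{Str04} generates them by Fourier-Motzkin elimination in linear arithmetic.
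The proof of Theorem~\ref{thm:upper} is an encoding of this kind, and it is worst-case optimal for fixed $n$ up to a constant factor.

\subsection{Non-Linear Lemmas}

The product of some of the roots of $f_{\vect{x}}$ can be described by polynomial inequalities.
With such atoms, the idea of Example~\ref{exa:sum} works again.

\begin{prop}\label{prop:nonlinear}
For fixed $n$, the formula $\varphi_{k,1}$ is refuted by $O(k^2)$ clauses that are valid over the reals, each consisting of $O(1)$ polynomial inequalities in $\vect{x}$ of degree $O(1)$.
\end{prop}
\begin{proof}
For $l\in[n]$, there are $O(k)$ products $c=a_1\cdots a_l$ with $a_i\in A_i$, since each $A_i$ consists of $k$ consecutive powers of two.
For each of them, let
\[
\psi_{l,c}\ :=\ \exists z_1,\ldots,z_l.\ \ z_1\cdots z_l=c\ \land\bigwedge_{i\in[l]}\big(P^{i-1}\leq z_i\leq P^i-1\ \land\ f_{\vect{x}}(z_i)=0\big),
\]
and let $\psi_{0,1}$ be true.
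Consider the $O(k^2)$ implications
\begin{align*}
\psi_{l-1,c}\land f_{\vect{x}}(a)=0\ &\to\ \psi_{l,ca} &&\text{for } l\in[n],\ a\in A_l,\\
\psi_{n,c}\ &\to\ \neg\big(1\leq f_{\vect{x}}(a)\leq M-1\big) &&\text{for } a\in A_d .
\end{align*}
Those of the first kind are clearly valid.
For the second kind, $\psi_{n,c}$ gives $f_{\vect{x}}(a)=M(a-D/c)\prod_{i}(a-z_i)$, where $a-D/c$ is an integer and all $a-z_i\geq1$.
So $f_{\vect{x}}(a)=0$ or $|f_{\vect{x}}(a)|\geq M$.
Together, the implications contradict $\varphi_{k,1}$ propositionally.

Real quantifier elimination with $M,D,P,c$ as parameters turns each $\psi_{l,c}$ into a Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$.
Each implication then has a conjunctive normal form with $O(1)$ clauses of the required kind.
\end{proof}

\subsection{Other Lower Bounds}

The closest work on our measure is by Hadarean, Horn and King \cite{HHK15}.
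They bound the number of theory lemmas by exhibiting truth assignments that each need their own conflict.
Their criterion assumes a fixed set of atoms.
In Lemma~\ref{lem:glue}, the assignment is built after the new atoms are known.
For integer programs, Gl\"aser and Pfetsch \cite{GP23} prove superpolynomial bounds for branching trees with arbitrary linear splits.
The recent paper \cite{Res26} proves such bounds for dag-like resolution over cutting planes without the Boolean box axioms.
Both use a growing number of variables and measure the size of the whole proof, so they are incomparable with our result.

Our formulas come from discrete geometry.
Erickson and Seidel \cite{ES95} show that $\Omega(m^n)$ sidedness queries on the input are needed to detect $n+1$ affinely dependent points among $m$ points in $\reals^n$.
Erickson \cite{Eri99} gives a proof using a curve on which $n+1$ points are dependent exactly if their parameters sum to zero.
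Curves of degree $n+1$ with a group law also underlie the extremal configurations of Lin and Swanepoel \cite{LS20}.
Our hyperplanes are dual to a multiplicative configuration of this known kind; the new task is to control arbitrary auxiliary hyperplanes.

Three further ideas are borrowed.
The decomposition into minimal vanishing subsums in Lemma~\ref{lem:classes} is standard for exponential Diophantine equations \cite{Lau84}.
Replacing a linear form by a short chain of subspaces resembles the decomposition of Frank and Tardos \cite{FT87}.
Combining genuine assignments into a locally consistent spurious one is in the spirit of the fusion method \cite{Wig93}.

\section{Conclusion}\label{sec:conclusion}

For a fixed number $n$ of real or integer variables, refuting a formula with $m$ linear inequalities takes $\Theta(m^n)$ linear lemmas in the worst case.
Over the reals, even the best choice of new inequalities improves the worst case by at most a factor of order $m$ over listing the minimal conflicts of the input.

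Two questions remain open here.
The constant that we inherit from Theorem~\ref{thm:ess} grows very quickly with $n$, so our result does not give the precise behaviour when $n$ grows with $m$.
Furthermore, we do not know the optimal exponent for solvers that use non-linear lemmas of bounded length and degree, or that define new arithmetic variables by case distinctions.
Proposition~\ref{prop:nonlinear} shows that the first of these extensions can lower the exponent from $n$ to $2$ on a purely linear input.

\end{document}
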